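# When Can Unseen Features Be Used? Distribution-Free Feature Extrapolation from One Random Feature Split

Claude

*Autonomous unpublished manuscript*

## Abstract

We study open-world feature extrapolation, in which labels are observed with only some of the features and a model must predict from all of them. We take binary labels and $d$ finite-valued features. The training features form one random subset drawn independently of the data, and complete unlabeled instances are available. Nothing is assumed about the joint distribution of features and label.

For predictor classes closed under negation, we determine exactly when, at every sampling rate and for large $d$, a number of labels independent of $d$ suffices to approach the best predictor in the class. Three conditions are necessary and sufficient: vanishing Rademacher complexity, vanishing influence of single features, and uniform approximability by bounded dropout ensembles.

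The main step converts a dropout ensemble of rate $p$ into a risk estimator that needs only one mask of any rate $\rho>p$, shared by all labeled examples. Beyond sampling error, the cost is a power of the largest influence. The gap between the rates cannot be removed. The proof rests on a sharp-threshold theorem for increasing families of convex sets in Hilbert space. Our results are information-theoretic, and we give no efficient algorithm.

## 1 Introduction

A deployed model often receives features that were absent when its labels were collected. Wu, Yang and Yan [1] named this problem open-world feature extrapolation. Their model, FATE, trains a sum-pooling network on subsampled features and infers embeddings for new features from the data matrix. In their UCI experiments, a random 30% to 80% of the features are available for training. At the larger fractions, FATE comes close to an oracle trained on all features.

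Existing theory does not explain how this is possible. The bound in [1] concerns a simplified network, treats subsampled data matrices as independent draws, and makes no comparison with the oracle. For a fixed split of the features, the observable marginals generally do not identify the best predictor. Positive results therefore impose causal or functional structure [2], or conditional independence [3]. This leaves the question: *if the feature split is random and the data are arbitrary, which predictors on the full feature space can be learned?*

There is a natural easier problem, in which every labeled example has its own independent mask [5–9]. In that problem every feature is eventually seen with a label, and fluctuations caused by the masks average out. With one shared mask, a constant fraction of the features is never seen with a label, and more examples do not reduce the fluctuation. We show that the sole additional obstruction, in the regime described in the abstract, is an individually influential feature.

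**Our contributions are:**

1. We characterize the negation-closed classes that can be extrapolated at every rate with a number of labels independent of $d$. For fixed accuracy, $O(d)$ unlabeled instances suffice (Theorem 1).
2. We give a finite-sample reduction from one shared mask to independent masks of a smaller rate, for any bounded low-influence predictor and any distribution (Theorem 2).
3. We prove the vector-valued sharp-threshold theorem behind the reduction (Theorem 3).
4. We verify the conditions for sum-pooling networks with a Lipschitz classifier of fixed architecture and split-independent embeddings of size $O(d^{-1/2})$. Examples show that neither this scale nor the gap between rates can be improved (Section 4).

## 2 Methodology

An instance is $x\in\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_j$ is a finite set containing $0$. The pair $(X,Y)\in\mathcal X\times\{\pm1\}$ has an arbitrary law $\mathcal D$, and $P$ is the law of $X$. A predictor is a function $h:\mathcal X\to[-1,1]$, with risk

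$$R(h)=\tfrac12\,\mathbb E|Y-h(X)|=\tfrac12\big(1-\mathbb E[Yh(X)]\big).$$

Let $\mu_\rho$ be the law of a subset of $[d]$ that contains each element independently with probability $\rho$.

After $\mathcal D$ is fixed, one mask $S\sim\mu_\rho$ is drawn. The learner receives $S$, $N$ copies of $(X_S,Y)$ and $n$ copies of $X$. The underlying instances are independent of each other and of $S$. We write $n=\infty$ when $P$ is known. The learner may be randomized and may output any predictor $\hat h$. For a class $\mathcal F$ that does not depend on $S$, define

$$\mathcal E_\rho(\mathcal F,N,n)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbb E\Big(R(\hat h)-\inf_{f\in\mathcal F}R(f)\Big)_+ .$$

The expectation includes the mask. A sequence of classes $(\mathcal F_d)$, with $\mathcal F_d$ defined on $d$ features, is **$\rho$-extrapolable** if

$$\lim_{N\to\infty}\limsup_{d\to\infty}\mathcal E_\rho(\mathcal F_d,N,\infty)=0 .$$

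### 2.1 Proposed Model

**Dropout Ensembles.** A $B$-bounded ensemble $g$ assigns to every $U\subseteq[d]$ a function $g_U(x_U)$ with values in $[-B,B]$. The best approximation error for $f$ at rate $p$ is

$$e_p(f,B)=\min_g\max_{x}\big|f(x)-\mathbb E_{U\sim\mu_p}\,g_U(x_U)\big| .$$

**Surrogates on Training Features.** Fix a minimizing $g$. For disjoint $U,V\subseteq[d]$, put $\varphi_{U,V}(x)=g_{U\cup V}(x_U,0_V)$. This function reads the features in $U$ and fills those in $V$ with a default value. Let

$$\mathcal G_S=\operatorname{conv}\{\varphi_{U,V}:U\subseteq S,\ V\cap U=\emptyset\}.$$

Every member of $\mathcal G_S$ is bounded by $B$ and can be computed from $x_S$.

### 2.2 Model Learning

**Calibration on Unlabeled Data.** FATE samples its sub-masks uniformly. We instead weight them using the unlabeled data. For a family $\psi=(\psi_S)_{S\subseteq[d]}$ with $\psi_S\in\mathcal G_S$, define its imbalance

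$$b_P(\psi)=\sup_{\|y\|_{L^2(P)}\le1}\Big(\mathbb E_{S\sim\mu_\rho}\langle y,\psi_S-f\rangle_{L^2(P)}^2\Big)^{1/2}.$$

Choose $\psi$ to minimize $b_{\hat P}$, where $\hat P$ is the empirical law of the unlabeled instances. This is a convex program of exponential size, and it does not use the realized mask.

The supremum stands outside the expectation because the label mechanism is fixed before the mask is drawn. As a result, $\psi_S$ can be a good surrogate even when no function of $x_S$ is close to $f$.

**Risk Estimation and Selection.** Estimate $\theta_f=\mathbb E[Yf(X)]$ by

$$\hat\theta_f=\frac1N\sum_{i=1}^N Y_i\,\psi_S(X_{i,S}). \tag{1}$$

To learn a class, build a finite cover of it from a separate unlabeled batch. Then output the member of the cover with the largest $\hat\theta_f$. The output uses all $d$ features.

## 3 Generalization Analysis

The **influence** $\tau(f)$ is the maximum of $|f(x)-f(x')|$ over pairs that differ in one feature. Write $\tau(\mathcal F)$ and $e_p(\mathcal F,B)$ for the suprema over $f\in\mathcal F$. With independent uniform signs $\zeta_i$, let

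$$\mathfrak R_k(\mathcal F)=\sup_{x^1,\dots,x^k}\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\zeta_if(x^i).$$

We consider three conditions, on capacity, influence and dropout approximation:

- **(C)** $\ \lim_{k\to\infty}\limsup_{d\to\infty}\mathfrak R_k(\mathcal F_d)=0$.
- **(I)** $\ \lim_{d\to\infty}\tau(\mathcal F_d)=0$.
- **(D$_p$)** $\ \lim_{B\to\infty}\limsup_{d\to\infty}e_p(\mathcal F_d,B)=0$.

**Theorem 1 (Characterization).** *Let each $\mathcal F_d$ be nonempty and closed under $f\mapsto-f$, and let $0<\rho<1$.*

*(a) If $(\mathcal F_d)$ is $\rho$-extrapolable, then (C), (I) and (D$_\rho$) hold.*

*(b) If (C), (I) and (D$_p$) hold for some $p\in(0,\rho)$, then $(\mathcal F_d)$ is $\rho$-extrapolable. Moreover, $\lim_N\limsup_d\mathcal E_\rho(\mathcal F_d,N,Nd)=0$.*

*(c) If each labeled example instead has its own independent mask of rate $\rho$, the corresponding learnability property is equivalent to (C) and (D$_\rho$).*

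*Consequently, $(\mathcal F_d)$ is extrapolable at every rate in $(0,1)$ if and only if (C) and (I) hold and (D$_p$) holds for every $p\in(0,1)$.*

Condition (C) is needed even with complete data. Condition (D$_p$) is the price of missing entries, and (I) is the further price of missing entire columns. Sufficiency comes from the following finite-sample bound.

For $0<p<\rho<1$, put

$$\lambda=\min\{p,1-\rho\},\qquad \Lambda=\log\frac{\rho(1-p)}{p(1-\rho)},\qquad c=\frac{\Lambda}{400\log(9/\lambda)} .$$

**Theorem 2 (One shared mask).** *There is $C=C(p,\rho)$ such that the following holds. Let $f:\mathcal X\to[-1,1]$ satisfy $\tau(f)\le\tau$, where $0<\tau\le2$, and let $B\ge1$. For every distribution $\mathcal D$, the estimator (1) satisfies*

$$\big(\mathbb E(\hat\theta_f-\theta_f)^2\big)^{1/2}\le e_p(f,B)+B\Big(N^{-1/2}+C\tau^{c}+4(d/n)^{1/4}\Big).$$

With independent masks $U_i$ of rate $p$, averaging $Y_i\,g_{U_i}(X_{i,U_i})$ gives the bound $e_p(f,B)+BN^{-1/2}$. In this sense, one calibrated mask does the work of about $\tau^{-2c}$ independent masks. The constants do not depend on $d$, on the alphabets, or on the dependence among features.

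The core of Theorem 2 is geometric. Let $(G_S)_{S\subseteq[d]}$ be nonempty compact convex subsets of the unit ball of a finite-dimensional real Hilbert space $\mathcal H$. Assume that $G_U\subseteq G_S$ whenever $U\subseteq S$. A **selection** is a map $\Gamma$ with $\Gamma(S)\in G_S$ for every $S$. It **avoids** $J$ if $\Gamma(S)=\Gamma(S\setminus J)$ for every $S$. A subscript $q$ on an expectation or variance means $S\sim\mu_q$.

**Theorem 3 (Sharp threshold for selections).** *Let $\mathcal C\subseteq\mathcal H$ be closed and convex, and let $m\ge1$. Suppose that for every $J$ with $|J|\le m$, some selection avoiding $J$ has $\mathbb E_p\Gamma\in\mathcal C$. Then there is a selection with*

$$\mathbb E_\rho\Gamma\in\mathcal C\qquad\text{and}\qquad\sup_{\|y\|\le1}\operatorname{Var}_\rho\langle y,\Gamma\rangle\le C_0\,m^{-4c},$$

*where $C_0$ depends only on $p$ and $\rho$.*

For example, take $G_S=[0,\mathbf 1_{\mathcal A}(S)]$ for an increasing event $\mathcal A$, and $\mathcal C=\{1/2\}$. The theorem then gives a sharp threshold of the kind known from [11, 12]. That scalar statement cannot be applied one direction at a time, because a single selection must serve all directions in a space of unbounded dimension.

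The proof raises the rate from $p$ to $\rho$ in small steps. Uniform subsampling reduces the high-degree part of the variance. A pair of oppositely biased subsamples reduces the low-degree part without changing the mean. Appendices A, B and C prove Theorems 3, 2 and 1, respectively.

## 4 Case Studies

### 4.1 Sum-Pooling Networks

The feedforward backbone of [1] has the form $f(x)=\phi\big(\sum_jw_j(x_j)\big)$, with an embedding table $w_j:\mathcal X_j\to\mathbb R^H$ and a classifier $\phi$. Put $r_j=\max_a\|w_j(a)\|$.

**Proposition 4.** *Suppose that $\phi:\mathbb R^H\to[-1,1]$ is 1-Lipschitz and $\sum_jr_j^2\le\sigma^2$, where $\sigma>0$. Then $\tau(f)\le2\max_jr_j$, and for $B>1$,*

$$e_p(f,B)\le\frac{C_H\,\sigma}{p\sqrt{\log B}},$$

*where $C_H$ depends only on $H$.*

The proof is in Appendix D. Now fix $H$, $\sigma$ and a negation-closed class $\Phi$ of such classifiers with $\mathfrak R_k(\Phi)\to0$. An example is the class of clipped 1-Lipschitz ReLU networks of a fixed architecture. For each $d$, take a table with $\sum_jr_j^2\le\sigma^2$, and suppose $\max_jr_j\to0$. By Theorem 1, *these networks are extrapolable at every rate, under every data distribution.*

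The table may be computed from a separate unlabeled batch, for example by message passing. It must not use $S$, and it must obey deterministic bounds of the form above. One conditions on that batch, since the proof of Theorem 1(b) uses only those bounds.

**The Gain from New Features.** Let $X$ be uniform on $\{0,1\}^d$, and let $f(x)=\sin\big(t\sum_j(-1)^{x_j}\big)$. Suppose $\mathbb E[Y\mid X]=\pm f(X)$ with an unknown sign. Independence of the features gives

$$\mathbb Ef^2=\tfrac12\big(1-\cos^d(2t)\big),\qquad |\mathbb E[f\mid X_S]|\le|\cos t|^{d-|S|}. \tag{2}$$

For $t=\sigma/\sqrt d$, the expected risk of our learner for $\{\pm f\}$ approaches $(1+e^{-2\sigma^2})/4$. Every predictor that uses only $X_S$ has expected risk at least $(1-e^{-(1-\rho)\sigma^2/2})/2-o(1)$. For large $\sigma$, extrapolation thus lowers the risk from about $1/2$ to about $1/4$. This happens although the new features are independent of the old ones and cannot be imputed.

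### 4.2 Further Discussions

**Each Condition Is Needed.** Each of the following classes violates exactly one of the three conditions.

- The class $\{\pm(-1)^{x_1}\}$ violates (I).
- The class $\{\sin(\sum_jw_jx_j):|w_j|\le d^{-1/2}\}$ violates (C). For large $d$, it realizes every sign pattern on the indicator vectors of $k$ disjoint blocks of size $\lfloor d/k\rfloor$.
- The class $\{\pm f\}$ above violates (D$_p$) when $t\to0$ and $t\sqrt d\to\infty$. Taking $\nu=fP$ in the duality formula (7) and using (2) gives $\liminf_de_p(f,B)\ge1/2$ for every $B$.

The last example shows that the embedding scale $d^{-1/2}$ cannot be enlarged.

**The Gap Between Rates Is Needed.** Put $\alpha=\log(\rho/p)/\log(1/\rho)$.

**Proposition 5.** *Let $0<p\le\rho<1$. There are predictors $f$ with arbitrarily small $\tau=\tau(f)$ such that $e_p\big(f,8(8/\tau)^\alpha\big)=0$ and the following holds. For every $N$, even with $P$ known, every estimator of $\theta_f$ has worst-case mean squared error at least $1/2$. Also, $\mathcal E_\rho(\{\pm f\},N,\infty)\ge1/4$.*

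The proof is in Appendix D. Taking $p=\rho$ and padding with unused features shows that Theorem 1(b) fails without a gap. For $p<\rho$, the exponent in Theorem 2 cannot exceed $\alpha$. When $p$ and $\rho$ lie in a fixed compact subinterval of $(0,1)$, both $c$ and $\alpha$ are $\Theta(\rho-p)$. Our exponent is then optimal up to a constant factor.

## 5 Connection to Other Learning Paradigms

**Out-of-Variable Generalization.** Guo, Wildberger and Schölkopf [2] show that marginal consistency does not identify the target predictor, and they obtain identification under causal and functional assumptions. Eastwood et al. [3] use conditional independence to exploit features without target labels. Treating the observed covariates as a random subset is an idea used by Altonji, Elder and Taber [4] to assess omitted-variable bias. We use that randomization alone, for arbitrary nonlinear predictors.

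**Learning with Erasures.** Restriction access and population recovery [5–7], and recent work on learning from incomplete examples [8, 9], draw a new mask for every example. The quantity $e_p$ and its duality with Le Cam's method come from this literature, in particular [7, Theorem 4]. Theorem 1(c) is a direct adaptation of that argument. To our knowledge, the passage to one shared mask is new.

**Any-Dimensional Learning.** Levin and Chandrasekaran [10] prove size generalization for functions that are continuous under sampling, so that their values can be approximated from a subsample. By (2), our results include predictors whose values cannot be approximated from the observed features.

**Sharp Thresholds and Other Tools.** The use of hypercontractivity to sharpen thresholds originates in [11, 12], and martingale decompositions serve a similar purpose in [13]. Our tilting step is related in spirit to the controlled process of [14]. We also borrow the ideas of calibration weights [15], deconvolution kernels [16] and covers built from unlabeled data (see [17]).

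**Extension and Outlooks.** Theorem 1 concerns label budgets that do not grow with $d$, and its proof uses a cover of size exponential in the capacity parameter $k$. It does not cover classes that depend on $S$, so it is not a guarantee for FATE's trained graph network. Growing label budgets, polynomial dependence on capacity and efficient calibration remain open.

## 6 Conclusion

Under one random feature split, distribution-free extrapolation with a bounded number of labels is governed by capacity, influence and dropout approximability. When no feature is individually influential, unlabeled data and a small increase in the sampling rate compensate for never seeing the new features with a label.

**Potential Societal Impacts.** The guarantees depend on the split being random. They should not be used to justify predictions from attributes that were withheld for systematic reasons.

## Appendix A: Analysis of Selections (Theorem 3)

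We use two published results.

- **Minimax** [18]. A continuous convex-concave function on a product of nonempty compact convex sets satisfies $\min\max=\max\min$.
- **Hypercontractivity** [19, Theorem 10.21]. If $\min\{q,1-q\}\ge\lambda$ and $u:\{0,1\}^d\to\mathbb R$ has degree at most $D$, then $\mathbb E_qu^4\le(9/\lambda)^D(\mathbb E_qu^2)^2$.

### A.1 Notation and lifting

**Lifting.** Let $(U,S)$ be a coupling with $U\sim\mu_q$, $S\sim\mu_{q'}$ and $U\subseteq S$. For an $\mathcal H$-valued function $a$, put

$$a^+(S)=\mathbb E[a(U)\mid S].$$

Then $\mathbb E_{q'}a^+=\mathbb E_qa$. If $\Gamma$ is a selection, so is $\Gamma^+$, because the sets $G_S$ are convex and increasing. If $\Gamma$ avoids $J$, we perform the coupling on $[d]\setminus J$, so that $\Gamma^+$ also avoids $J$.

**Parameters.** Note that $\lambda\le1/2$ and $\Lambda\le2\log(1/\lambda)$. Put $A=\lfloor m^{1/48}\rfloor$. We may assume $A\ge\max\{9/\lambda,1/\Lambda\}$. Otherwise $m$ is bounded in terms of $p$ and $\rho$, and lifting the selection for $J=\emptyset$ from $p$ to $\rho$ proves the theorem with a large $C_0$.

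In particular, $A\ge18$ and $1/A\le\Lambda\le A$. Set

$$D=\Big\lfloor\frac{\log A}{\log(9/\lambda)}\Big\rfloor,\qquad K=A^{13},\qquad s=\Lambda/K,\qquad r=A^{35}.$$

Then

$$1\le D\le A,\qquad(9/\lambda)^D\le A,\qquad A^{-14}\le s\le A^{-12},\qquad Kr\le m. \tag{3}$$

Define $p=q_0<\dots<q_K=\rho$ by multiplying the odds $q/(1-q)$ by $e^s$ at each step. Below, $q$ and $q'$ denote two consecutive rates.

**Fourier expansion.** Identify a set with its indicator $\xi$. Let $\chi_j=(\xi_j-q)/\sqrt{q(1-q)}$ and $\chi_T=\prod_{j\in T}\chi_j$. For $a=\sum_T\hat a(T)\chi_T$, put

$$\operatorname{Var}_q(a)=\sum_{T\ne\emptyset}\|\hat a(T)\|^2,\qquad W(a)=\sum_{1\le|T|\le D}\|\hat a(T)\|^2,\qquad I_j(a)=\sum_{T\ni j,\ |T|\le D}\|\hat a(T)\|^2 .$$

Thus $\sum_jI_j(a)\le D\operatorname{Var}_q(a)$.

### A.2 Two couplings

**Lemma 6 (Thinning).** *There is a coupling such that, for every $a$,*

$$\operatorname{Var}_{q'}(a^+)\le e^{-sD}\operatorname{Var}_q(a)+(1-e^{-sD})W(a).$$

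*Proof.* Obtain $U$ by keeping each element of $S$ independently with probability $q/q'$. Let $\chi'_j$ be the characters at rate $q'$. Then

$$\mathbb E[\chi_j(U)\mid S]=\sqrt{\frac{q(1-q')}{q'(1-q)}}\;\chi_j'(S)=e^{-s/2}\chi_j'(S).$$

Hence $\operatorname{Var}_{q'}(a^+)=\sum_{T\neq\emptyset}e^{-s|T|}\|\hat a(T)\|^2$. Splitting the sum at $|T|=D$ gives the claim. ∎

**Lemma 7 (Tilting).** *Let $u$ be a real function of degree at most $D$, with $\mathbb E_qu=0$, $\mathbb E_qu^2=1$ and $I_j(u)\le A^{-32}$ for all $j$. There are a real function $M$ with $\|u-M\|_{L^2(\mu_q)}\le1/(2A)$ and a coupling such that, for every $a$,*

$$\operatorname{Var}_{q'}(a^+)\le\operatorname{Var}_q(a)-\frac{\|\mathbb E_q[Ma]\|^2}{(32A^3)^2}.$$

*Proof.* **Step 1: a bounded martingale with small increments.** Group the Fourier terms of $u$ by their largest index. This gives $u=\sum_j\chi_ju_j$, where $u_j$ depends only on $\xi_1,\dots,\xi_{j-1}$ and has degree less than $D$. By Parseval's identity and hypercontractivity,

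$$\sum_j\mathbb Eu_j^2=1,\qquad\mathbb Eu_j^2\le A^{-32},\qquad\mathbb Eu_j^4\le A(\mathbb Eu_j^2)^2 .$$

Define a martingale by $M_0=0$ and

$$M_j=M_{j-1}+\chi_ju_j\,\mathbf 1\{|u_j|\le s\}\,\mathbf 1\{|M_{j-1}|\le8A^3\},$$

and let $M=M_d$. Since $|\chi_j|\le1/\lambda\le A$ and $s\le1$, we have $|M_j|\le16A^3$ for all $j$.

The martingale stays constant once its absolute value exceeds $8A^3$. So the second indicator can vanish only on the event $E=\{|M|>8A^3\}$. As $\mathbb EM^2\le1$, we have $\Pr(E)\le(8A^3)^{-2}$. Orthogonality of increments, Cauchy–Schwarz and (3) give

$$\begin{aligned}\mathbb E(u-M)^2&\le\sum_j\mathbb E\big[u_j^2\mathbf 1\{|u_j|>s\}\big]+\sum_j\mathbb E\big[u_j^2\mathbf 1_E\big]\\&\le\frac1{s^2}\sum_j\mathbb Eu_j^4+\frac1{8A^3}\sum_j(\mathbb Eu_j^4)^{1/2}\\&\le A^{-3}+\frac{\sqrt A}{8A^3}\ \le\ \frac1{4A^2}.\end{aligned}$$

**Step 2: the coupling.** Put $\eta_j=M_j/(32A^3)$, so that $|\eta_j|\le1/2$. The measures $\pi_\pm=(1\pm\eta_d)\mu_q$ are probability measures. Their marginals on the first $j$ coordinates have densities $1\pm\eta_j$.

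Fix $\xi_1,\dots,\xi_{j-1}$, and let $\eta_j^{(0)}$ and $\eta_j^{(1)}$ be the values of $\eta_j$ at $\xi_j=0$ and $\xi_j=1$. They differ by at most $s/\big(32A^3\sqrt{q(1-q)}\big)\le s/2$. Under $\pi_\pm$, the conditional odds of $\xi_j=1$ are therefore

$$\frac q{1-q}\cdot\frac{1\pm\eta_j^{(1)}}{1\pm\eta_j^{(0)}}\le\frac q{1-q}(1+s)\le\frac{q'}{1-q'} .$$

Generate $U_+\sim\pi_+$, $U_-\sim\pi_-$ and $S\sim\mu_{q'}$ one coordinate at a time from shared uniform variables. The inequality above ensures $U_\pm\subseteq S$. Let $\zeta$ be an independent uniform sign, and put $U=U_\zeta$. Then $U\subseteq S$, and $U$ has law $(\pi_++\pi_-)/2=\mu_q$.

**Step 3: the variance.** Since $\zeta$ is centered and independent of $S$,

$$\mathbb E\big[\zeta\,(a(U)-a^+(S))\big]=\tfrac12\big(\mathbb E_{\pi_+}a-\mathbb E_{\pi_-}a\big)=\mathbb E_q[\eta_da].$$

The law of total variance and Jensen's inequality now give

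$$\operatorname{Var}_q(a)-\operatorname{Var}_{q'}(a^+)=\mathbb E\|a(U)-a^+(S)\|^2\ge\|\mathbb E_q[\eta_da]\|^2 .\qquad∎$$

### A.3 Proof of Theorem 3

Fix a positive semidefinite operator $Q$ on $\mathcal H$ with trace one. Let $v_t=1/A+e^{-sDt}$. We prove the following claim by induction on $t=0,\dots,K$.

**Claim.** *For every $J$ with $|J|\le(K-t)r$, some selection avoiding $J$ satisfies*

$$\mathbb E_{q_t}\Gamma\in\mathcal C,\qquad\operatorname{Var}_{q_t}(Q^{1/2}\Gamma)\le v_t. \tag{4}$$

For $t=0$ this follows from the hypothesis, because $\|Q^{1/2}\Gamma\|\le1$ pointwise. Assume the claim for some $t<K$. Put $q=q_t$ and $q'=q_{t+1}$, and fix $J$ with $|J|\le(K-t-1)r$.

**Making the influences small.** Let $\mathcal K$ be the set of selections that avoid $J$ and satisfy (4). It is nonempty, compact and convex.

Given a probability vector $w$ on $[d]$, the set $J'=\{j:w_j>1/r\}$ has at most $r$ elements. By induction, some $\Gamma\in\mathcal K$ avoids $J\cup J'$. Its influences vanish on $J'$, so

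$$\sum_jw_jI_j(Q^{1/2}\Gamma)\le D/r\le A^{-34}.$$

The left side is convex in $\Gamma$ and linear in $w$. By minimax, there is a single $\Gamma\in\mathcal K$ for which $a=Q^{1/2}\Gamma$ satisfies

$$\max_jI_j(a)\le A^{-34}. \tag{5}$$

Lifting preserves the mean and the avoidance of $J$, and it commutes with $Q^{1/2}$. It therefore suffices to find a coupling with $\operatorname{Var}_{q'}(a^+)\le v_{t+1}$.

**Case 1: $W(a)\le1/A$.** Lemma 6 gives

$$\operatorname{Var}_{q'}(a^+)\le e^{-sD}v_t+(1-e^{-sD})/A=v_{t+1}.$$

**Case 2: $W(a)>1/A$.** Let $Z$ be the matrix with columns $\hat\Gamma(T)$ for $1\le|T|\le D$. Its Frobenius norm is at most one. The matrix $Q^{1/2}Z$ has columns $\hat a(T)$. Its singular values sum to at most $\|Q^{1/2}\|_F\|Z\|_F\le1$, and their squares sum to $W(a)$. Its largest singular value $\beta$ thus satisfies $\beta\ge W(a)>1/A$.

Let $y$ be a corresponding unit left singular vector, and put

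$$u=\beta^{-1}\sum_{1\le|T|\le D}\langle y,\hat a(T)\rangle\chi_T .$$

Then $\mathbb E_qu=0$, $\mathbb E_qu^2=1$ and $\mathbb E_q[u\langle y,a\rangle]=\beta$. By (5), $I_j(u)\le A^{-32}$ for all $j$. Apply Lemma 7. Since $|\langle y,a\rangle|\le1$,

$$\|\mathbb E_q[Ma]\|\ge\mathbb E_q[M\langle y,a\rangle]\ge\beta-\frac1{2A}\ge\frac1{2A}.$$

Using $A\ge18$ and (3), the variance drops by at least

$$\frac1{4096A^8}\ge A^{-11}\ge sD\ge v_t-v_{t+1}.$$

This proves the claim.

**All directions at once.** Take $t=K$. For every $Q$, some selection with $\mathbb E_\rho\Gamma\in\mathcal C$ satisfies

$$\operatorname{tr}\big(Q\operatorname{Cov}_\rho\Gamma\big)\le1/A+e^{-\Lambda D}.$$

The left side is convex in $\Gamma$ and linear in $Q$. By minimax, one such selection satisfies the bound for every $Q$, including $Q=yy^\top$ with $\|y\|=1$.

Finally, put $\kappa=\Lambda/(2\log(9/\lambda))\le1$. The definition of $D$ gives $e^{-\Lambda D}\le e^\Lambda A^{-2\kappa}$. Since $A\ge m^{1/48}/2$ and $\kappa/48\ge4c$,

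$$1/A+e^{-\Lambda D}\le(1+e^\Lambda)A^{-\kappa}\le2(1+e^\Lambda)\,m^{-4c}.\qquad∎$$

## Appendix B: Analysis of Estimation Error (Theorem 2)

Write $\varepsilon=e_p(f,B)$ and $m=\lceil\tau^{-1/2}\rceil$.

**Small imbalance under $\hat P$.** For $|J|\le m$, let $V$ be a random subset of $J$ of rate $p$, and put

$$\Gamma^J(S)=\mathbb E_V\,\varphi_{S\setminus J,V}\in\mathcal G_S .$$

This selection avoids $J$. Let $x^J$ be $x$ with the features in $J$ set to $0$. Then

$$(\mathbb E_p\Gamma^J)(x)=\mathbb E_{U\sim\mu_p}\,g_U(x^J_U).$$

This value is within $\varepsilon$ of $f(x^J)$, and hence within $\varepsilon+\tau m$ of $f(x)$.

Apply Theorem 3 in $\mathcal H=L^2(\hat P)$. Take $G_S$ to be the image of $\mathcal G_S/B$, and $\mathcal C$ to be the closed ball of radius $(\varepsilon+\tau m)/B$ around $f/B$. Multiply the resulting selection by $B$ and choose preimages in $\mathcal G_S$. Splitting the imbalance of this family into bias and standard deviation shows that the minimizer $\psi$ satisfies

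$$b_{\hat P}(\psi)\le\varepsilon+\tau m+B\sqrt{C_0}\,m^{-2c}\le\varepsilon+CB\tau^c. \tag{6}$$

Here $C=5+\sqrt{C_0}$. We used $\tau m\le3\sqrt\tau\le5\tau^c$, which holds since $\tau\le2$ and $c\le1/2$.

**Passing to $P$.** By definition, $b_P(\psi)$ is the norm of the operator $y\mapsto(\langle y,\psi_S-f\rangle)_S$ from $L^2(P)$ to $L^2(\mu_\rho)$. So $b_P(\psi)^2$ is the norm of the integral operator on $L^2(\mu_\rho)$ with kernel

$$k_P(S,S')=\mathbb E_P[(\psi_S-f)(\psi_{S'}-f)].$$

The same holds for $\hat P$. On a probability space, the norm of an integral operator is at most the sup norm of its kernel. Each $\psi_S$ is a convex combination of the $3^d$ functions $\varphi_{U,V}$. Therefore

$$|b_P(\psi)^2-b_{\hat P}(\psi)^2|\le\Delta:=\max_{\varphi,\varphi'}\big|(\mathbb E_P-\mathbb E_{\hat P})[(\varphi-f)(\varphi'-f)]\big|,$$

where the maximum is over pairs of these functions. The products do not depend on the sample and are bounded by $4B^2$. Hoeffding's lemma and the sub-Gaussian maximal inequality [20] give

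$$\mathbb E\Delta\le4B^2\sqrt{2\log(2\cdot9^d)/n}\le10B^2\sqrt{d/n}.$$

**The labeled sample.** Let $y(x)=\mathbb E[Y\mid X=x]$, so $\|y\|_{L^2(P)}\le1$. Given $S$ and the unlabeled sample, $\hat\theta_f$ has bias $\langle y,\psi_S-f\rangle_{L^2(P)}$ and variance at most $B^2/N$. The family $\psi$ is independent of $S$. Hence, by (6),

$$\mathbb E(\hat\theta_f-\theta_f)^2\le\frac{B^2}N+\mathbb E\,b_P(\psi)^2\le\frac{B^2}N+(\varepsilon+CB\tau^c)^2+10B^2\sqrt{d/n}.$$

Taking square roots completes the proof. ∎

## Appendix C: Analysis of Generalization Error (Theorem 1)

### C.1 Necessity

**Lemma 8.** *If $\mathcal F$ is closed under negation, then for all $N,k\ge1$,*

$$\mathcal E_\rho(\mathcal F,N,\infty)\ge\max\Big\{\frac{\mathfrak R_k(\mathcal F)-N/k}2,\ \frac{(1-\rho)\,\tau(\mathcal F)}4,\ \frac{e_\rho(\mathcal F,N)}2\Big\}.$$

*Proof.* The excess risk equals $\frac12(\sup_f\theta_f-\theta_{\hat h})$. In each construction we average over hidden uniform signs that do not affect $P$.

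**Capacity.** Fix $x^1,\dots,x^k$. Let $(X,Y)=(x^I,\zeta_I)$, with $I$ uniform on $[k]$. Condition on the indices of the labeled examples. At least $k-N$ of the signs are independent of $\hat h$, so $\mathbb E\theta_{\hat h}\le N/k$. On the other hand, $\mathbb E\sup_f\theta_f$ is the Rademacher average at these points.

**Influence.** Take $f\in\mathcal F$ and points $x,x'$ that differ only in feature $j$, with $f(x)-f(x')=\tau(f)$. Let $(X,Y)$ be uniform on $\{(x,\zeta),(x',-\zeta)\}$. Then $\theta_{\zeta f}=\tau(f)/2$. With probability $1-\rho$ we have $j\notin S$. On this event the data are independent of $\zeta$, so $\theta_{\hat h}$ has conditional mean zero.

**Dropout approximation.** For a signed measure $\nu$ on $\mathcal X$, let $\nu_S$ be its marginal on the features in $S$, and let $\nu(f)=\sum_xf(x)\nu(x)$. Writing the sup norm in dual form and applying minimax gives

$$e_\rho(f,B)=\max_{\|\nu\|_1\le1}\big\{\nu(f)-B\,\mathbb E_\rho\|\nu_S\|_1\big\}. \tag{7}$$

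Take $B=N$ and assume the value is positive. By homogeneity, a maximizer has $\|\nu\|_1=1$. Let $X\sim|\nu|$ and $Y=\zeta\operatorname{sign}\nu(X)$. Then $\theta_h=\zeta\nu(h)$ for every $h$, and in particular $\theta_{\zeta f}=\nu(f)$.

Given $S$, a labeled observation equals $(x_S,y)$ with probability $\frac12\big(|\nu|_S(x_S)+\zeta y\,\nu_S(x_S)\big)$. Its two possible laws are at total variation distance $\|\nu_S\|_1$. The two laws of the whole data set are thus at distance at most $N\,\mathbb E_\rho\|\nu_S\|_1$. Since $|\nu(\hat h)|\le1$,

$$\mathbb E\theta_{\hat h}=\mathbb E[\zeta\nu(\hat h)]\le N\,\mathbb E_\rho\|\nu_S\|_1 .$$

The third bound now follows from (7). ∎

To obtain Theorem 1(a), let $d\to\infty$, then $k\to\infty$, and then $N\to\infty$.

### C.2 Sufficiency

Fix $\varepsilon\in(0,1)$. By (C), choose $k$ such that $\mathfrak R_k(\mathcal F_d)\le\varepsilon$ for all large $d$.

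**The cover.** Set aside $k$ unlabeled instances, with empirical law $\hat P_k$. Partition $[-1,1]^k$ into $L=\lceil2/\varepsilon\rceil^k$ cubes of side at most $\varepsilon$. Group the members of $\mathcal F_d$ by the cube that contains their vector of values on these instances. Let $\mathcal F'$ contain one representative of each group.

Symmetrization and the contraction inequality [20] give

$$\mathbb E\sup_{f,f'\in\mathcal F_d}(\mathbb E_P-\mathbb E_{\hat P_k})|f-f'|\le4\,\mathfrak R_k(\mathcal F_d)\le4\varepsilon .$$

Each $f$ is within $\varepsilon$ of its representative in $L^1(\hat P_k)$. Therefore

$$\mathbb E\Big[\min_{\mathcal F'}R-\inf_{\mathcal F_d}R\Big]\le5\varepsilon/2 .$$

**The selection.** By (D$_p$), choose $B\ge1$ such that $e_p(\mathcal F_d,B)\le\varepsilon/\sqrt L$ for all large $d$. Condition on $\mathcal F'$ and apply Theorem 2 to each of its members. Use $\tau=\max\{\tau(\mathcal F_d),1/d\}$ and the remaining $Nd-k$ unlabeled instances.

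By (I), for all large $N$ and $d$, each root mean squared error is at most $2\varepsilon/\sqrt L$. Hence

$$\mathbb E\max_{f\in\mathcal F'}|\hat\theta_f-\theta_f|\le\Big(\sum_{f\in\mathcal F'}\mathbb E(\hat\theta_f-\theta_f)^2\Big)^{1/2}\le2\varepsilon .$$

The maximizer of $\hat\theta_f$ over $\mathcal F'$ has risk at most $\min_{\mathcal F'}R+\max_{f\in\mathcal F'}|\hat\theta_f-\theta_f|$. Its excess risk is nonnegative and has expectation at most $9\varepsilon/2$. A learner that knows $P$ can simulate the unlabeled sample. This proves (b).

**Independent masks.** The first and third bounds of Lemma 8 still hold. For the third, each observation $(S_i,X_{i,S_i},Y_i)$ contributes total variation $\mathbb E_\rho\|\nu_S\|_1$. Conversely, take an optimal ensemble $g$ at rate $\rho$. The average of $Y_i\,g_{S_i}(X_{i,S_i})$ has root mean squared error at most $e_\rho(f,B)+B/\sqrt N$. Using this estimator in the argument above proves (c). ∎

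## Appendix D: Proofs for the Case Studies

### D.1 Proof of Proposition 4

The bound on $\tau(f)$ follows from the Lipschitz property.

Fix a Schwartz probability density $\kappa$ on $\mathbb R^H$ whose Fourier transform is supported in the unit ball. Let $C_H=\int\|z\|\kappa(z)\,dz$. For $\Omega>0$, put $\phi_\Omega=\phi*\Omega^H\kappa(\Omega\,\cdot)$. Then $\|\phi_\Omega\|_\infty\le1$ and $\|\phi-\phi_\Omega\|_\infty\le C_H/\Omega$.

Let $\mathcal B$ be the space of bounded continuous functions with Fourier support in the ball of radius $\Omega$, under the sup norm. It contains $\phi_\Omega$, and each translation $T_wv=v(\cdot+w)$ is an isometry of it. Bernstein's inequality [21], applied along lines, states that $\|\partial_wv\|_\infty\le\Omega\|w\|\,\|v\|_\infty$ for $v\in\mathcal B$. Applying it twice in Taylor's formula gives

$$\|T_w-I-\partial_w\|_{\mathcal B\to\mathcal B}\le\Omega^2\|w\|^2/2 .$$

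Put $L_w=I+(T_w-I)/p$. The operators $L_w$ and $T_{w/p}$ have the same first-order expansion, so

$$\|L_w\|\le\|T_{w/p}\|+\frac{\Omega^2\|w\|^2}2\Big(\frac1p+\frac1{p^2}\Big)\le\exp\big(\Omega^2\|w\|^2/p^2\big).$$

Define

$$g_U(x_U)=\Big(\prod_{j\in U}L_{w_j(x_j)}\,\phi_\Omega\Big)(0).$$

Then $|g_U|\le\exp(\Omega^2\sigma^2/p^2)$. The operators commute and $(1-p)I+pL_w=T_w$. Consequently,

$$\mathbb E_{U\sim\mu_p}\,g_U(x_U)=\phi_\Omega\Big(\sum_jw_j(x_j)\Big).$$

Taking $\Omega=p\sqrt{\log B}/\sigma$ finishes the proof. ∎

### D.2 Proof of Proposition 5

We use a parity version of the classical tribes example. For large $\ell$, let $L=\lfloor\rho^{-\ell}/2\rfloor\ge\rho^{-\ell}/4$. Split $d=L\ell$ binary features into $L$ blocks of size $\ell$. Let $f$ be the average of the $L$ block parities, each valued in $\{\pm1\}$. Then $\tau=\tau(f)=2/L$.

**The ensemble.** A set $U\sim\mu_p$ contains a whole block with probability

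$$\omega=1-(1-p^\ell)^L\ge Lp^\ell/2\ge(p/\rho)^\ell/8,$$

where we used $Lp^\ell\le1/2$. Let $g_U$ be $1/\omega$ times the average parity of the blocks contained in $U$, and zero if there are none. By symmetry among blocks, $\mathbb E_p\,g_U(x_U)=f(x)$. Moreover,

$$|g_U|\le8(\rho/p)^\ell=8(\rho^{-\ell})^\alpha\le8(8/\tau)^\alpha .$$

**The lower bound.** Let $\zeta$ be a hidden uniform sign, and let $Y$ be uniform. Given $Y$, let $X$ be uniform subject to every block having parity $\zeta Y$. Then $P$ does not depend on $\zeta$, and $\theta_f=\zeta$.

With probability at least $1-L\rho^\ell\ge1/2$, the mask $S$ contains no whole block. On this event $X_S$ is uniform and independent of $Y$, so the data carry no information about $\zeta$. Conditionally on this event, every estimator has mean squared error at least $1$, and every learner has expected excess risk $1/2$. Both claims follow. ∎
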